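\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\floatname{algorithm}{Mechanism}
\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\FEA}{\mathit{FEA}}

\begin{document}

\title{Short proofs of truthfulness for contributed resources --\\
serial optimization and network routing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the reductions of Liu, Liu and Tang for allocating resources
without money, in a model where agents may under-report what they own and
larger reports enlarge the feasible set. Their reduction for Pareto
efficiency says that serial optimization subject to individual rationality
is \emph{strategy-proof}, provided that types are real numbers, an agent
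above her outside option can absorb a small cut in her own contribution,
and her utility is continuous in her report. We prove this, under the same
hypotheses, by one lexicographic comparison at one well-chosen report.

For their application, network route allocation, we prove in one paragraph
that serial optimization is strategy-proof. This replaces a rerouting
lemma, two results on parametric linear programming, an induction and the
appeal to the general reduction. Their max-min reduction, which already
has a short proof, is included for completeness.
\end{abstract}

\section{Introduction}

A recurring aim of \emph{algorithmic mechanism design}~\cite{NR} is to turn
an optimization algorithm into a truthful mechanism at no loss in the
objective. Liu, Liu and Tang~\cite{LLT} pursue this aim when the agents
themselves supply the resources, the amounts they own are private, and
payments are unavailable. The question becomes:

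\smallskip
\emph{When can the center optimize over the reported resources without
rewarding an agent who declares less than she has?}
\smallskip

They answer with two reductions, for max-min and for Pareto efficiency, and
apply both to multi-commodity routing. The difficulty lies in Pareto
efficiency. There the center maximizes the agents' utilities one after
another. A larger contribution by agent $i$ may open new options to the
agents ahead of her, and one must show that they do not take these options
at her expense. We give simpler proofs of this fact, both in general and
for networks.

\subsection*{Main results}

Throughout, feasible sets grow with the reports and agents can only
under-report, as in~\cite{LLT}. Our proofs use no result of that paper.

\begin{enumerate}
\item \textbf{Black-box reductions}
\begin{itemize}
\item For max-min, Theorem~\ref{thm:maxmin} gives a group strategy-proof
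mechanism whenever the utilities of an optimal outcome can be lowered one
at a time. It covers Theorems 1, 2 and 4 of~\cite{LLT}. The argument is
theirs, and we claim no simplification beyond treating the three together.

\item For Pareto efficiency, Theorem~\ref{thm:serial} is Theorem~5
of~\cite{LLT} at full strength: with real types, monotone utilities and
continuity in one's own report, serial optimization is strategy-proof. The
original proof establishes local monotonicity, passes to global
monotonicity where the agent is above her outside option, and needs a
separate extreme-point argument where she is not. We look only at the first
report at which a supposed loss is half complete. The agent is then
automatically above her outside option, and one comparison ends the proof.
\end{itemize}

\item \textbf{Application}

\textbf{Network route allocation.} Theorem~\ref{thm:network} recovers
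Theorem~7 of~\cite{LLT}, for all capacities that admit an individually
rational flow. To handle serial optimization, \cite{LLT} normalizes the
flow by two repeated rerouting procedures, deduces that utilities are
monotone, proves continuity by an induction based on parametric and
multiparametric linear programming~\cite{AM,GN}, and then applies the
reduction. Lemma~\ref{lem:network} uses none of these steps. It scales down
one user's flow and takes a convex combination of two assignments.
\end{enumerate}

We also treat priorities that depend on the contributions. They preserve
strategy-proofness if every fixed order is strategy-proof and ties are
broken by index (Theorem~\ref{thm:order}). Theorem~6 of~\cite{LLT}, which
concerns such priorities, is printed without a continuity hypothesis, and
Example~\ref{ex} shows that it fails in that form. The routing application
is unaffected.

\subsection*{Related work}

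The closest work is~\cite{LLT}, and we know of no later proof of its
reductions. The model and the mechanisms come from there. So does the idea,
which we keep in Theorem~\ref{thm:serial}, of comparing the optima at two
nearby reports through an outcome that preserves the other agents'
utilities.

In economics, strategic use of endowments was studied by
Postlewaite~\cite{Post} and, for indivisible goods, by Atlamaz and
Klaus~\cite{AK}. An agent in the present model gets no utility from what
she keeps back, so under-reporting corresponds to destroying an endowment
in that literature. The principle behind the max-min reduction is the
monotonicity of Kalai's proportional bargaining solutions~\cite{Kalai}.
Serial optimization resembles serial dictatorship~\cite{Sven}, where the
reports are preferences.

Our two devices are standard. Taking the first crossing of a level is a
familiar way to prove monotonicity in real analysis. Taking a short step
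toward a better point is the usual proof that a slack constraint of a
convex program can be discarded. Our contribution is to show that they
suffice here.

\section{The resource allocation problem}

We recall the model of~\cite{LLT}. The public information is fixed and
omitted from the notation.

\begin{definition}
An \emph{environment} has agents $1,\dots,n$ and a set $\mathcal O$ of
outcomes. Agent $i$ has a partially ordered type set $\mathcal S_i$, a
utility function $u_i:\mathcal O\to\mathbb R$ and an outside option
$r_i\in\mathbb R\cup\{-\infty\}$. Each type profile $s$ determines a set
$\FEA(s)\subseteq\mathcal O$ of feasible outcomes. Those in
\[
 R(s)=\{o\in\FEA(s): u_i(o)\ge r_i\text{ for all }i\}
\]
are \emph{individually rational} (IR).
\end{definition}

Neither $u_i$ nor $r_i$ depends on the types. Setting every $r_i=-\infty$
removes the IR constraints. We write $u(o)=(u_1(o),\dots,u_n(o))$ and order
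type profiles coordinatewise.

\begin{definition}
An environment is \emph{resource monotone} if $s'\le s$ implies
$\FEA(s')\subseteq\FEA(s)$. In that case also $R(s')\subseteq R(s)$.
\end{definition}

\begin{definition}
A \emph{mechanism} $\M$ selects a feasible outcome for every profile. It is
\emph{strategy-proof} (SP) if $u_i(\M(s'))\le u_i(\M(s))$ whenever $s'$
arises from $s$ by lowering $s_i$. It is \emph{group strategy-proof} if the
inequality holds for all $i$ and all $s'\le s$.
\end{definition}

Thus SP means that each agent's utility is nondecreasing in her own report.

\section{Max-min subject to individual rationality}

Call $o$ a \emph{max-min outcome} at $s$ if it maximizes $\min_i u_i$ over
$R(s)$, and let $W(s)$ be the maximum. The following is Definition~7
of~\cite{LLT}. When IR constraints are present, we apply it to the optima
of the constrained problem.

\begin{definition}
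An environment is \emph{continuous} if, for every $s$, every max-min
outcome $o$ at $s$, every $i$ and every $y\le u_i(o)$, some $o'\in\FEA(s)$
has $u_i(o')=y$ and $u_j(o')=u_j(o)$ for all $j\ne i$. We call the passage
from $o$ to $o'$ a \emph{lowering step}.
\end{definition}

\begin{theorem}[{\cite[Theorems 1, 2, 4]{LLT}}]\label{thm:maxmin}
Suppose that $\A$ computes max-min outcomes in a continuous, resource
monotone environment. Then an IR, group strategy-proof mechanism computes
max-min outcomes with one call to $\A$ and $n$ lowering steps.
\end{theorem}

\begin{algorithm}[H]
\begin{enumerate}
\item Compute $\A(s)$, and from it $W(s)$.
\item For $i=1,\dots,n$, lower the utility of agent $i$ to
$\tau_i(s)=\max\{r_i,W(s)\}$.
\end{enumerate}
\caption{Max-min from one call to $\A$}\label{mech:maxmin}
\end{algorithm}

\begin{proof}
The max-min outcomes are exactly the feasible outcomes with
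$u_j\ge\tau_j(s)$ for all $j$. So every step of Mechanism~\ref{mech:maxmin}
is available and yields another max-min outcome. Agent $i$ ends with
$\tau_i(s)$, which is nondecreasing in the whole profile because $R(s)$
grows with $s$.
\end{proof}

The same theorem handles the objective $\min_i\varphi_i(u_i)$ for
increasing bijections $\varphi_i$ of $\mathbb R$: take $\varphi_i\circ u_i$
as the utilities. This includes the gains $u_i-r_i$ for finite $r_i$ and
the ratios $u_i/r_i$ for $r_i>0$. We do not treat the more general
transformations of~\cite[Theorem~3]{LLT}.

\section{Pareto efficiency}

From now on each $\mathcal S_i$ is an interval of real numbers, for example
$\mathbb R$ or $[0,\infty)$. Let $\preceq$ denote the lexicographic order.

\begin{definition}
An algorithm $\A$ is a \emph{serial optimizer} if, for every $s$, we have
$\A(s)\in R(s)$ and $u(o)\preceq u(\A(s))$ for all $o\in R(s)$.
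\end{definition}

A serial optimizer is IR by definition. It is also Pareto efficient within
$\FEA(s)$, since a Pareto improvement would be IR and lexicographically
larger. Only strategy-proofness needs an argument.

The next condition, Definition~10 of~\cite{LLT}, lets an agent above her
outside option bear a small cut in her contribution by herself. We require
it only at the outcomes that $\A$ returns.

\begin{definition}\label{def:mono}
The utilities are \emph{monotone} if the following holds whenever
$o=\A(s)$, $s_i>\inf\mathcal S_i$ and $0<\delta\le u_i(o)-r_i$. For all
sufficiently small $\varepsilon>0$, some
$o'\in\FEA(s_i-\varepsilon,s_{-i})$ satisfies
\[
 u_i(o')\ge u_i(o)-\delta,\qquad u_j(o')=u_j(o)\quad(j\ne i).
\]
Note that any such $o'$ is IR.
\end{definition}

\begin{theorem}[{\cite[Theorem 5]{LLT}}]\label{thm:serial}
Let $\A$ be a serial optimizer in a resource monotone environment with real
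types and monotone utilities. If $u_i(\A(s))$ is continuous in $s_i$ for
all $i$ and $s_{-i}$, then $\A$ is an IR, Pareto efficient and
strategy-proof mechanism.
\end{theorem}

\begin{proof}
Fix $i$ and $s_{-i}$. Write $\A(t)$ and $R(t)$ when $i$ reports $t$, and
put $g(t)=u_i(\A(t))$. Suppose that $a<b$ and $g(a)>g(b)$. By continuity
there is a first point $c\in[a,b]$ with $g(c)=\frac12(g(a)+g(b))$. Then
$c>a$ and, as $g(b)\ge r_i$,
\begin{equation}\label{eq:first}
 g(t)>g(c)>r_i\qquad\text{for all }t\in[a,c).
\end{equation}
Since $g(c)>r_i$, Definition~\ref{def:mono} supplies $t\in[a,c)$ and
$o'\in R(t)$ with $u_j(o')=u_j(\A(c))$ for all $j\ne i$. Also
$\A(t)\in R(t)\subseteq R(c)$. Optimality at $t$ and at $c$ therefore gives
\[
 u(o')\;\preceq\;u(\A(t))\;\preceq\;u(\A(c)).
\]
The outer vectors share their first $i-1$ coordinates, so the middle vector
shares them too. The second inequality now forces $g(t)\le g(c)$, contrary
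to~\eqref{eq:first}.
\end{proof}

Continuity serves only to choose $c$, but it cannot be omitted.

\begin{example}\label{ex}
Take two agents with types in $[0,\infty)$ and $r_1=r_2=0$. The outcomes
are the utility vectors $(0,0)$, $(0,1)$ and $(1,0)$. The first two are
always feasible, and the third is feasible exactly when $s_2\ge1$. This
environment is resource monotone. An outcome that gives agent $i$ positive
utility stays feasible when $s_i$ decreases, so the utilities are monotone,
with $o'=o$. Yet the serial optimizer returns $(1,0)$ at $s=(2,1)$ and
$(0,1)$ at $s=(2,\frac12)$. Agent 2 gains by under-reporting.
\end{example}

\subsection*{Serial optimization by contribution}

Fix weights $l_1,\dots,l_n\ge0$. Following~\cite{LLT}, call a serial
mechanism \emph{order envy-free} (OEF) if it serves $i$ before $j$ whenever
$l_is_i>l_js_j$. With unit weights, agent 1 comes first at both profiles of
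Example~\ref{ex}. Hence resource monotonicity and monotone utilities, the
hypotheses printed in~\cite[Theorem~6]{LLT}, do not make such a mechanism
SP. By Theorem~\ref{thm:serial} and the next result, it suffices to add
continuity for each fixed order and to break ties by index.

\begin{theorem}\label{thm:order}
Suppose that for every fixed order $q$ of the agents there is a
strategy-proof serial optimizer $\A_q$ for that order. Then
Mechanism~\ref{mech:order} is IR, Pareto efficient, OEF and SP.
\end{theorem}

\begin{algorithm}[H]
\begin{enumerate}
\item Let $q$ list the agents by decreasing $l_js_j$, breaking ties by
index.
\item Return $\A_q(s)$.
\end{enumerate}
\caption{Priority by weighted contribution}\label{mech:order}
\end{algorithm}

\begin{proof}
Only SP is in question. Fix $s_{-i}$, and let reports $a<b$ of agent $i$
produce the orders $q$ and $q'$. The other agents keep their relative order
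and $i$ can only move forward. So the list $P$ of her predecessors in $q'$
is an initial segment of both orders. Both $\A_q(a)$ and $\A_{q'}(a)$
lexicographically maximize the utilities of $P$ over $R(a)$, and among all
such outcomes $\A_{q'}(a)$ maximizes $u_i$. As $\A_{q'}$ is SP,
\[
 u_i(\A_q(a))\le u_i(\A_{q'}(a))\le u_i(\A_{q'}(b)).\qedhere
\]
\end{proof}

\section{Application: Network route allocation}

In a network it is quicker to prove strategy-proofness directly than to
check the hypotheses of Theorem~\ref{thm:serial}. This section does not use
that theorem.

\subsection{Setting}

The users $1,\dots,n$ are the vertices of a directed graph. User $i$ wants
a file of size $c_i>0$ from server $d_i$, and the link between user $k$ and
server $h$ has bandwidth $b_{k,h}\ge0$. These data are public. The type of
user $i$ is her vertex capacity $v_i$.

An \emph{assignment} $z$ consists of nonnegative numbers $x_i$, $x_{i,k}$
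and $f_{i,e}$. They are the rates at which the file of user $i$ reaches
her, passes from its server to user $k$, and crosses arc $e$, respectively.
Put $\beta_i=b_{i,d_i}$. The constraints of~\cite{LLT} are
\begin{align}
 x_i=\sum_k x_{i,k}&=x_{i,i}+\sum_{e\text{ into }i}f_{i,e}
   &&\text{for all }i,\label{eq:rate}\\
 \sum_{e\text{ out of }k}f_{i,e}&=x_{i,k}+\sum_{e\text{ into }k}f_{i,e}
   &&\text{for all }i\ne k,\label{eq:cons}\\
 \sum_{j:\,d_j=h}x_{j,k}&\le b_{k,h}
   &&\text{for all }k,h,\label{eq:link}\\
 L_k(z):=\sum_j\Bigl(x_{j,k}+\sum_{e\text{ into }k}f_{j,e}\Bigr)&\le v_k
   &&\text{for all }k,\label{eq:load}\\
 x_i&\ge\beta_i &&\text{for all }i.\label{eq:ir}
\end{align}
The first four express feasibility and the last expresses IR. Together they
define a polytope $R(v)$, which grows with $v$. The utility of user $i$ is
$-c_i/x_i$, read as $-\infty$ at $x_i=0$. It increases strictly with $x_i$,
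so we may compare the rate vectors $x(z)=(x_1,\dots,x_n)$ in place of
utility vectors.

The polytope $R(v)$ is nonempty exactly when $v_i\ge\beta_i$ for all $i$.
Indeed, $\beta_i\le x_i\le L_i(z)\le v_i$ on $R(v)$, and conversely each
user can take her own direct link. We therefore let
$\mathcal S_i=[\beta_i,\infty)$. A still smaller report could not help its
sender, as it would cap her rate below $\beta_i$.

To \emph{throttle} user $i$ is to multiply $x_i$ and all the $x_{i,k}$ and
$f_{i,e}$ by one factor in $[0,1]$. This preserves
\eqref{eq:rate}--\eqref{eq:load} and the rates of the other users.
By~\eqref{eq:rate}, her own flow contributes exactly $x_i$ to $L_i$. So
throttling her rate by an amount $\eta$ frees $\eta$ units of capacity at
her vertex.

\subsection{Max-min objective subject to individual rationality}

One linear program gives
\[
 \lambda(v)=\max\{\lambda: z\in R(v),\ x_i\ge\lambda c_i\text{ for all }i\},
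\]
and the least possible maximum delay is $1/\lambda(v)$, with $1/0=\infty$.
Take an optimal assignment and throttle each user $i$ to the rate
$\max\{\beta_i,\lambda(v)c_i\}$. These are the rates used in~\cite{LLT}.
The result is IR and optimal. Every rate is nondecreasing in $v$, because
$\lambda(v)$ is, so this mechanism is group strategy-proof.

\subsection{Pareto efficiency subject to individual rationality}

For a fixed order, a serial optimizer solves $n$ linear programs over
$R(v)$. Each maximizes the next user's rate while holding the earlier rates
at their optimal values.

\begin{lemma}\label{lem:network}
In the route allocation problem, serial optimization over $R(v)$ is
strategy-proof for every fixed order.
\end{lemma}

\begin{proof}
Number the users in the given order. Let $v'$ arise from $v$ by raising
$v_i$, let $z$ and $z'$ be the outputs at $v$ and $v'$, and suppose that
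$x_i(z)>x_i(z')$. Let $k\le i$ be the first user whose two rates differ.
Since $z\in R(v')$ and $z'$ is optimal there, $x_k(z')>x_k(z)$. In
particular $k<i$. Throttle user $i$ in $z$ to the rate $x_i(z')\ge\beta_i$.
This gives $\bar z\in R(v)$ with $L_i(\bar z)<v_i$. The only constraint of
$R(v)$ that $z'$ can violate is $L_i\le v_i$, and all constraints are
linear. Hence
\[
 (1-\theta)\bar z+\theta z'\in R(v)\qquad\text{for small }\theta>0.
\]
Compared with $z$, this assignment gives users $1,\dots,k-1$ the same rates
and user $k$ a higher one. That contradicts the optimality of $z$.
\end{proof}

Lemma~\ref{lem:network} is exactly the hypothesis of
Theorem~\ref{thm:order}, with rates as utilities. Together with the
preceding subsection, it proves the routing theorem.

\begin{theorem}[{\cite[Theorem 7]{LLT}}]\label{thm:network}
Consider the route allocation problem with capacities $v_i\ge b_{i,d_i}$.
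There is a group strategy-proof, IR mechanism that minimizes the maximum
delay among IR assignments. For any nonnegative weights, there is also an
IR, OEF and SP mechanism that is Pareto efficient. The first solves one
linear program and the second solves $n$.
\end{theorem}

\section{Conclusion and further work}

Under the hypotheses of Liu, Liu and Tang, strategy-proofness of serial
optimization follows from one comparison at the first crossing of a level.
In their network model it follows directly from throttling and convexity.

The proof of Lemma~\ref{lem:network} uses little about networks. It needs
the constraints to be convex, and it needs an agent above her outside
option to be able to free some of her own capacity without hurting the
others. It would be interesting to see which other allocation problems,
especially those with several private resources per agent, have this
property.

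\begin{thebibliography}{9}

\bibitem{AM}
I.~Adler and R.~D.~C. Monteiro.
A geometric view of parametric linear programming.
\emph{Algorithmica}, 8:161--176, 1992.

\bibitem{AK}
M.~Atlamaz and B.~Klaus.
Manipulation via endowments in exchange markets with indivisible goods.
\emph{Social Choice and Welfare}, 28(1):1--18, 2007.

\bibitem{GN}
T.~Gal and J.~Nedoma.
Multiparametric linear programming.
\emph{Management Science}, 18(7):406--422, 1972.

\bibitem{Kalai}
E.~Kalai.
Proportional solutions to bargaining situations: Interpersonal utility
comparisons.
\emph{Econometrica}, 45(7):1623--1630, 1977.

\bibitem{LLT}
Q.~Liu, Y.~Liu, and P.~Tang.
Mechanism design for resource allocation with applications to centralized
multi-commodity routing.
arXiv:1503.06536, 2015.

\bibitem{NR}
N.~Nisan and A.~Ronen.
Algorithmic mechanism design (extended abstract).
In \emph{Proceedings of STOC}, pages 129--140, 1999.

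\bibitem{Post}
A.~Postlewaite.
Manipulation via endowments.
\emph{Review of Economic Studies}, 46(2):255--262, 1979.

\bibitem{Sven}
L.-G. Svensson.
Strategy-proof allocation of indivisible goods.
\emph{Social Choice and Welfare}, 16(4):557--567, 1999.

\end{thebibliography}

\end{document}
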